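# On the representation power of shifted inner products: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Okuno and Shimodaira (2018) that the Shifted Inner Product Similarity (SIPS) of two-layer neural networks uniformly approximates every conditionally positive definite (CPD) similarity. The existing proof converts the similarity into a positive definite kernel and expands that kernel by Mercer's theorem. We show that neither step is needed. It suffices to factorize one finite matrix and take weighted averages of the resulting vectors. The only result we invoke beyond compactness and linear algebra is the ordinary universal approximation theorem, for which we also include a short proof. The argument proves the full theorem and shows that the shift can be a constant.

## 1. Introduction

Graph embedding assigns a feature vector to each node of a graph so that associated nodes receive similar vectors. When nodes carry attributes, a neural network (NN) can compute the feature vectors, and their Inner Product Similarity (IPS) then models the strength of association. A basic question is which similarities such a model can express.

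Okuno et al. (2018) showed that IPS approximates every Positive Definite (PD) similarity. Okuno and Shimodaira (2018) added a bias for each of the two nodes. They proved that the resulting Shifted IPS (SIPS) approximates the larger class of Conditionally PD (CPD) similarities, which includes the negative Poincaré distance.

The Universal Approximation Theorem (UAT) turns a continuous finite-dimensional feature map into a network. The difficulty is to obtain such a map from a positivity condition, with the same map used for both nodes. The proofs just cited obtain it from the eigenfunctions of an integral operator. We obtain it from finitely many values of the similarity.

This paper makes three contributions.

1. We prove the representation theorem for SIPS, under its original hypotheses, without Mercer's theorem, a reproducing kernel Hilbert space, or a reduction to PD kernels.
2. The same proof covers IPS and Constantly-Shifted IPS (C-SIPS). One further identity gives explicit constants for C-SIPS.
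3. The construction also removes the domination hypothesis from the theorem for Minkowski IPS (MIPS).

Section 2 fixes notation, and Section 3 reviews the existing proofs. Section 4 presents the construction and the theorems, and Section 5 concludes. Appendix A treats MIPS. The complete proof of the main theorem is Supplement B.1.

## 2. Background: Similarities and neural networks

Data vectors lie in $\mathcal X=[-M,M]^p$, where $M>0$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector.

**Definition 2.1.** A *kernel* on $\mathcal Y^2$ is a continuous symmetric function $g:\mathcal Y^2\to\mathbb R$. It is *PD* if $\sum_{i,j}v_iv_j\,g(y_i,y_j)\ge0$ for all $n$, all $y_1,\dots,y_n\in\mathcal Y$ and all $v\in\mathbb R^n$. It is *CPD* if this inequality holds whenever $\mathbf 1^\top v=0$.

If $g_*$ is a CPD kernel and $f_*:\mathcal X\to\mathcal Y$ is continuous, then the *similarity*
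$$h(x,x'):=g_*(f_*(x),f_*(x'))$$
is a CPD kernel on $\mathcal X^2$, directly from the definition.

Throughout, the activation $\sigma$ is either ReLU or a non-constant, continuous, bounded, monotonically increasing function. It acts on vectors element-wise. We use the two-layer networks
$$f_\psi(x)=A\sigma(Bx+c),\qquad u_\xi(x)=\langle e,\sigma(Fx+o)\rangle, \tag{1}$$
where $A\in\mathbb R^{K\times T}$, $B\in\mathbb R^{T\times p}$, $c\in\mathbb R^T$, $F\in\mathbb R^{T'\times p}$ and $e,o\in\mathbb R^{T'}$. The SIPS model is
$$\langle f_\psi(x),f_\psi(x')\rangle+u_\xi(x)+u_\xi(x').$$
IPS is the case $u_\xi\equiv0$, and C-SIPS is the case $u_\xi\equiv-\gamma/2$ with $\gamma\ge0$.

**Theorem 2.1 (UAT; Cybenko, 1989; Funahashi, 1989; Leshno et al., 1993).** Every continuous function $\mathcal X\to\mathbb R$ is a uniform limit of finite linear combinations of functions $x\mapsto\sigma(\langle b,x\rangle+c)$, with $b\in\mathbb R^p$ and $c\in\mathbb R$.

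This classical statement involves neither kernels nor positivity. Supplement B.4 derives it from the Weierstrass polynomial approximation theorem.

## 3. Previous study: Proofs through Hilbert spaces

Okuno and Shimodaira (2018) fix a base point $y_0$ and use a lemma of Berg et al. (1984) to see that
$$g_0(y,y')=g_*(y,y')-g_*(y,y_0)-g_*(y_0,y')+g_*(y_0,y_0)$$
is PD. They apply Theorem 5.1 of Okuno et al. (2018) to $g_0$ and approximate the remaining terms by a second network. That theorem combines the UAT with Mercer's theorem. The usual proof of Mercer's theorem in turn needs the spectral theorem for compact operators, continuity of the eigenfunctions, and a separate argument for uniform convergence. Okuno et al. (2019) keep this proof, and Altabaa and Lafferty (2024, Section 2) also use Mercer's theorem for PD similarities.

For PD kernels, one can instead start from the reproducing kernel Hilbert space (Aronszajn, 1950) and approximate its canonical feature map in finite dimensions. Suwandi et al. (2026, Proposition 2) give a recent argument based on that space. This route requires the construction of the Hilbert space, and a CPD kernel must still be reduced to a PD one.

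The closest earlier construction that we know is that of Altabaa and Lafferty (2024, Section 3) for asymmetric relations. They sample the relation at finitely many points, factorize the sampled matrix as $P^\top Q$, and send each input to its nearest sample point. This gives two different encoders, each with two threshold layers, and an error bound valid almost everywhere. We also sample and factorize, but SIPS requires a single encoder, one hidden layer, and a bound at every point.

## 4. CPD similarities

Section 4.1 describes the feature map, Section 4.2 interprets it, and Section 4.3 states the theorems.

### 4.1 Proposed construction

Take a fine net $z_1,\dots,z_n$ of $\mathcal X$ and let $H=(h(z_i,z_j))_{i,j}$. For any $\eta>0$, the matrix
$$H+\eta I+\gamma\mathbf 1\mathbf 1^\top$$
is positive definite once $\gamma$ is large. It is therefore the Gram matrix of some vectors $y_1,\dots,y_n\in\mathbb R^n$. Our feature map is
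$$\phi(x)=\sum_{i=1}^n\pi_i(x)\,y_i,$$
where the weights $\pi_i(x)\ge0$ are continuous, sum to one, and vanish unless $z_i$ is near $x$.

Both devices are classical. The positivity of the matrix is a special case of Finsler's lemma (Finsler, 1937; Debreu, 1952). Averaging sampled values by a partition of unity is the standard finite-rank approximation on spaces of continuous functions (see Brown and Ozawa, 2008, Chapter 2). Our contribution is to combine them into a direct proof, and we prove what we use of each.

### 4.2 Interpretation of the construction

We embed a finite graph whose nodes are the $z_i$, and we treat any other input as a mixture of nearby nodes. Because the weights sum to one, the large term $\gamma\mathbf 1\mathbf 1^\top$ adds exactly $\gamma$ to every inner product. The shift then cancels it.

The small term $\eta I$ costs at most $\eta$, and it cannot simply be dropped. For example, suppose $\langle y_i,y_j\rangle-\gamma=-(z_i-z_j)^2$ for three distinct real numbers $z_i$. Then $\|y_i\|^2=\gamma$ and $\|y_i-y_j\|=\sqrt2\,|z_i-z_j|$, which would put three distinct collinear points on a sphere.

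### 4.3 Representation theorems

The following is Theorem 4.1 of Okuno and Shimodaira (2018), with the added conclusion that the shift can be constant.

**Theorem 4.1 (Representation theorem for SIPS).** Let $\mathcal Y\subset\mathbb R^{K^*}$ be closed, let $f_*:\mathcal X\to\mathcal Y$ be continuous, and let $g_*$ be a CPD kernel on $\mathcal Y^2$. For every $\varepsilon>0$ there are $K_0,T_0\in\mathbb N$ with the following property. Whenever $K\ge K_0$, $T\ge T_0$ and $T'\ge1$, some networks of the form (1) satisfy
$$\Bigl|g_*(f_*(x),f_*(x'))-\bigl(\langle f_\psi(x),f_\psi(x')\rangle+u_\xi(x)+u_\xi(x')\bigr)\Bigr|<\varepsilon$$
for all $x,x'\in\mathcal X$. Moreover, one can take $u_\xi\equiv-\gamma/2$ for some $\gamma\ge0$, and one can take $\gamma=0$ if $g_*$ is PD.

The reason is that $\langle\phi(x),\phi(x')\rangle-\gamma$ is a weighted average of numbers close to $h(x,x')$. The UAT then replaces $\phi$ by a network. Supplement B.1 gives the full proof. The PD case recovers the theorem for IPS, which was an input to the original argument.

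Our one use of the UAT is unavoidable, because Theorem 4.1 implies it. Take the CPD kernel $g_*(y,y')=y+y'$ on $\mathbb R^2$ and fix $x'$. The conclusion then approximates an arbitrary continuous $f_*:\mathcal X\to\mathbb R$ by a two-layer network.

Okuno and Shimodaira (2018, Theorem 4.2) also show that a shift $\gamma=O(r^2)$ achieves error $\varepsilon+O(r^{-2})$. Replacing $\eta I$ by a rank-one matrix gives this with explicit constants.

**Theorem 4.2 (Representation theorem for C-SIPS).** In the setting of Theorem 4.1, let $C=\max_{\mathcal X^2}|h|$. For any $\varepsilon,r>0$, put $\gamma=r^2+h(0,0)$, which is nonnegative when $r^2\ge C$. Then there is a network $f_\psi$ of the form (1) such that
$$\bigl|h(x,x')-\bigl(\langle f_\psi(x),f_\psi(x')\rangle-\gamma\bigr)\bigr|<\varepsilon+C^2/r^2$$
for all $x,x'\in\mathcal X$.

See Supplement B.2 for the proof.

Like the original theorems, these are existence statements. Our dimension $K_0$ is the size of a net and may far exceed the dimension needed by a spectral truncation. The original authors' practical reason for preferring a non-constant shift, that a large $\gamma$ can destabilize training, is unaffected.

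## 5. Conclusion

We have proved that SIPS approximates every CPD similarity by embedding a finite net and averaging. The CPD hypothesis is used once, for a single matrix. No eigenfunction expansion or infinite-dimensional feature space is involved.

## Appendix A. Beyond CPD: Arbitrary kernels

Okuno and Shimodaira (2018, Theorem A.1) show that MIPS, a difference of two inner products, approximates similarities whose kernel is dominated by a PD kernel. They use domination to write the kernel as a difference of PD kernels. Not every continuous kernel has such a decomposition (see Jeong and Townsend, 2024). Every symmetric matrix does, and this is all that our construction needs.

**Theorem A.1 (Representation theorem for MIPS).** For every kernel $h$ on $\mathcal X^2$ and every $\varepsilon>0$, there are two-layer networks $f_\psi$ and $r_\zeta$ such that
$$\bigl|h(x,x')-\bigl(\langle f_\psi(x),f_\psi(x')\rangle-\langle r_\zeta(x),r_\zeta(x')\rangle\bigr)\bigr|<\varepsilon$$
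for all $x,x'\in\mathcal X$.

Supplement B.3 contains the proof. The theorem applies, for instance, to the negative Jeffreys divergence between Gaussians whose means and nonsingular covariances depend continuously on $x$. The original paper left that case undecided.

## References

- Altabaa, A. and Lafferty, J. (2024). Approximation of relation functions and attention mechanisms. arXiv:2402.08856.
- Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 337–404.
- Berg, C., Christensen, J. P. R. and Ressel, P. (1984). *Harmonic Analysis on Semigroups*. Springer.
- Brown, N. P. and Ozawa, N. (2008). *C\*-Algebras and Finite-Dimensional Approximations*. American Mathematical Society.
- Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 303–314.
- Debreu, G. (1952). Definite and semidefinite quadratic forms. *Econometrica* 20, 295–300.
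- Finsler, P. (1937). Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Comment. Math. Helv.* 9, 188–192.
- Funahashi, K. (1989). On the approximate realization of continuous mappings by neural networks. *Neural Networks* 2, 183–192.
- Hornik, K., Stinchcombe, M. and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks* 2, 359–366.
- Jeong, S. and Townsend, A. (2024). Extending Mercer's expansion to indefinite and asymmetric kernels. arXiv:2409.16453.
- Leshno, M., Lin, V. Ya., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.
- Okuno, A., Hada, T. and Shimodaira, H. (2018). A probabilistic framework for multi-view feature learning with many-to-many associations via neural networks. *ICML*. arXiv:1802.04630.
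- Okuno, A., Kim, G. and Shimodaira, H. (2019). Graph embedding with shifted inner product similarity and its improved approximation capability. *AISTATS*. arXiv:1810.03463.
- Okuno, A. and Shimodaira, H. (2018). On representation power of neural network-based graph embedding and beyond. arXiv:1805.12332.
- Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 143–195.
- Suwandi, R. C., Yin, F. and Murphy, K. (2026). Kernel autoresearch for open-ended model discovery. arXiv:2610.10394.

---

# Supplementary Material

## B. Proofs

### B.1 Proof of Theorem 4.1

Put $\eta=\varepsilon/3$ and $h(x,x')=g_*(f_*(x),f_*(x'))$.

**Step 1: Sample.** By uniform continuity on the compact set $\mathcal X^2$, there is $\delta>0$ such that
$$|h(x,x')-h(z,z')|\le\eta\quad\text{whenever }\|x-z\|<\delta\text{ and }\|x'-z'\|<\delta. \tag{2}$$
Choose $z_1,\dots,z_n\in\mathcal X$ whose open $\delta$-balls cover $\mathcal X$, and set
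$$H_{ij}=h(z_i,z_j),\qquad \pi_i(x)=\frac{\max\{0,\delta-\|x-z_i\|\}}{\sum_{j}\max\{0,\delta-\|x-z_j\|\}}.$$
The $\pi_i$ are continuous and nonnegative on $\mathcal X$, and they sum to one. Also $\pi_i(x)=0$ unless $\|x-z_i\|<\delta$.

**Step 2: Factorize.** For $\gamma\ge0$, let $G_\gamma=H+\eta I+\gamma\mathbf 1\mathbf 1^\top$. For a unit vector $v\in\mathbb R^n$,
$$v^\top G_\gamma v=v^\top Hv+\eta+\gamma(\mathbf 1^\top v)^2.$$
If $\mathbf 1^\top v=0$, this is positive because $h$ is CPD. Otherwise it is positive for large $\gamma$. The open sets $\{v:v^\top G_\gamma v>0\}$ thus cover the compact unit sphere. They increase with $\gamma$, so one of them contains the sphere. Fix such a $\gamma$; if $g_*$ is PD, then $\gamma=0$ will do.

The symmetric matrix $G_\gamma$ is positive definite, so $G_\gamma=L^\top L$ for some $L\in\mathbb R^{n\times n}$. The columns $y_i$ of $L$ satisfy
$$|\langle y_i,y_j\rangle-\gamma-h(z_i,z_j)|\le\eta\quad\text{for all }i,j. \tag{3}$$

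**Step 3: Average.** Let $\phi(x)=\sum_i\pi_i(x)y_i$. The weights $\pi_i(x)\pi_j(x')$ sum to one, so
$$\langle\phi(x),\phi(x')\rangle-\gamma-h(x,x')=\sum_{i,j}\pi_i(x)\pi_j(x')\bigl[\langle y_i,y_j\rangle-\gamma-h(x,x')\bigr].$$
By (2) and (3), each bracket with nonzero weight has absolute value at most $2\eta$. The same bound therefore holds for the left-hand side.

**Step 4: Pass to a network.** Apply Theorem 2.1 to each coordinate of $\phi$ and collect the hidden units in one layer. This shows that $\phi$ is a uniform limit of networks $A\sigma(Bx+c)$. Since $\phi$ is bounded, one such network $f_\psi$ satisfies
$$|\langle f_\psi(x),f_\psi(x')\rangle-\langle\phi(x),\phi(x')\rangle|<\eta\quad\text{on }\mathcal X^2.$$
To obtain $u_\xi\equiv-\gamma/2$, use one hidden unit with $F=0$, any $o$ with $\sigma(o)\ne0$, and $e=-\gamma/(2\sigma(o))$. The total error is less than $3\eta=\varepsilon$.

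Take $K_0=n$, and let $T_0$ be the width of $f_\psi$. Padding with zeros gives all larger $K$, $T$ and $T'$. $\square$

### B.2 Proof of Theorem 4.2

Carry out Step 1 with $z_1=0$. Let $e_1$ be the first standard basis vector, put $a=He_1$, and replace the matrix of Step 2 by
$$G=H+r^{-2}aa^\top+\gamma\mathbf 1\mathbf 1^\top,\qquad\gamma=r^2+H_{11}.$$
For $v\in\mathbb R^n$ and $s=\mathbf 1^\top v$, expanding both sides verifies that
$$v^\top Gv=(v-se_1)^\top H(v-se_1)+\bigl(rs+a^\top v/r\bigr)^2.$$
This is a matrix analogue of the base-point subtraction and rank-one correction used by Okuno and Shimodaira (2018).

The right-hand side is nonnegative, since $\mathbf 1^\top(v-se_1)=0$. Hence $G=L^\top L$ for some $L$. Because $|a_ia_j|\le C^2$, the bound (3) holds with $C^2/r^2$ in place of $\eta$. Steps 3 and 4 give an error less than $2\eta+C^2/r^2<\varepsilon+C^2/r^2$. $\square$

### B.3 Proof of Theorem A.1

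Carry out Step 1, which uses only continuity. Separating the positive and negative eigenvalues of $H$ gives $H=L_+^\top L_+-L_-^\top L_-$. Let $\phi_\pm(x)=L_\pm(\pi_1(x),\dots,\pi_n(x))^\top$. Then
$$\langle\phi_+(x),\phi_+(x')\rangle-\langle\phi_-(x),\phi_-(x')\rangle=\sum_{i,j}\pi_i(x)\pi_j(x')h(z_i,z_j),$$
which is within $\eta$ of $h(x,x')$ by (2). As in Step 4, replace $\phi_+$ and $\phi_-$ by networks, changing each inner product by less than $\eta$. The total error is less than $3\eta=\varepsilon$. $\square$

### B.4 Proof of Theorem 2.1

This argument is standard; compare Hornik et al. (1989) and Pinkus (1999). Let $\mathcal N$ be the linear span of the functions $\sigma(\langle b,x\rangle+c)$ on $\mathcal X$. It contains the constants.

For ReLU, put $s(t)=\sigma(t)-\sigma(t-1)$. Otherwise put
$$s(t)=\frac{\sigma(t)-\sigma(-\infty)}{\sigma(+\infty)-\sigma(-\infty)}.$$
In both cases $0\le s\le1$, $s(-\infty)=0$ and $s(+\infty)=1$. Every function $s(\langle b,x\rangle+c)$ belongs to $\mathcal N$.

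We first approximate $\exp\langle b,x\rangle$ for a fixed $b\in\mathbb R^p$. Choose $R>0$ with $|\langle b,x\rangle|\le R$ on $\mathcal X$, and let $\rho>0$. Take a grid $-R=t_0<\dots<t_m=R$ with equal spacing $\Delta$ so small that every increment $d_j=\exp(t_j)-\exp(t_{j-1})$ is at most $\rho$. Let $\theta$ be the indicator of $[0,\infty)$. The staircase
$$\exp(t_0)+\sum_{j=1}^m d_j\,\theta(t-t_j)$$
is within $\rho$ of $\exp(t)$ on $[-R,R]$.

Choose $\lambda>0$ such that $|s(\lambda t)-\theta(t)|\le1/m$ whenever $|t|\ge\Delta/2$. Replace each $\theta(t-t_j)$ by $s(\lambda(t-t_j))$. For any $t$, at most one index has $|t-t_j|<\Delta/2$, so the sum changes by at most $\rho+m\cdot\rho/m=2\rho$. Substituting $t=\langle b,x\rangle$ gives an element of $\mathcal N$ within $3\rho$ of $\exp\langle b,x\rangle$. Thus every such exponential lies in the uniform closure $\overline{\mathcal N}$.

Finally, let $q:\mathcal X\to\mathbb R$ be continuous. The Weierstrass theorem states that every continuous function on a compact box is a uniform limit of polynomials. Apply it to $q(\log w_1,\dots,\log w_p)$ on $[\exp(-M),\exp(M)]^p$, and substitute $w_k=\exp(x_k)$. This exhibits $q$ as a uniform limit of linear combinations of functions $\exp\langle b,x\rangle$. Hence $q\in\overline{\mathcal N}$. $\square$
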